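\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Hc}{H_0(\curl)}
\newcommand{\MM}{\mathcal M}
\newcommand{\RL}{\mathcal R}
\newcommand{\oB}{\overline B}

\title{Minimal coarse spaces for the Hiptmair--Xu preconditioner\\ in perfectly conducting cavities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\tableofcontents

\begin{abstract}
In this paper we determine how many coarse vectors the Hiptmair--Xu preconditioner needs in order to become robust with respect to the geometry. We treat the operator $\curl\curl+\gamma$ with constant $\gamma>0$ and perfectly conducting walls, discretised by lowest order edge elements on shape-regular meshes with $\gamma h^2\le1$. The answer is a geometric quantity $\nu_K$, the least number of points at which the conductor must be earthed to be well connected, with constant $K$, at all scales. On every Lipschitz polyhedron, at most $C\nu_K$ eigenvalues of the preconditioned operator lie below a threshold which is a negative power of $K$. Conversely, for small $\gamma$ and $h$, at least $\nu_K/C-1$ eigenvalues lie below another such threshold. The constant $C$ and the exponents are absolute. For meshes which resolve the geometric defects we also construct an explicit sparse coarse space, without eigenproblems, of dimension $O(K^3\nu_K)$ per dyadic length scale.
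\end{abstract}

\section{Auxiliary spaces and preliminaries}

\subsection{Auxiliary spaces}

Let $\Omega\subset\R^3$ be bounded and open. We call $F:=\R^3\setminus\Omega$ the conductor. The spaces $H^1_0$ and $\Hc$ are the closures of the test functions on $\Omega$, and their elements are extended by zero. For a constant $\gamma>0$ we consider
\[
a(u,v):=(\curl u,\curl v)+\gamma(u,v),\qquad u,v\in\Hc .
\]
Whenever we discretise, $\Omega$ is a Lipschitz polyhedron of any topology, with a conforming tetrahedral mesh of maximal diameter $h$ and shape-regularity constant at most $\sigma$. Let $V_h\subset\Hc$ be the lowest order N\'ed\'elec space, $\Pi$ the edge interpolation, $X_h\subset H^1_0$ the piecewise linear functions, and $A$ the matrix of $a$ on $V_h$. The preconditioner of Hiptmair and Xu~\cite{HX} is
\[
M_{HX}^{-1}:=\diag(A)^{-1}+\mathsf P\,\mathsf L_\gamma^{-1}\mathsf P^T+\gamma^{-1}\mathsf G\,\mathsf L^{-1}\mathsf G^T .
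\]
Here $\mathsf P$ and $\mathsf G$ represent $\Pi\colon X_h^3\to V_h$ and $\nabla\colon X_h\to V_h$, while $\mathsf L_\gamma$ and $\mathsf L$ represent $\|\nabla z\|^2+\gamma\|z\|^2$ on $X_h^3$ and $\|\nabla p\|^2$ on $X_h$.

Its analysis rests on regular decompositions $u=z+\nabla p$ with $z\in(H^1_0)^3$ and $p\in H^1_0$. These are known on Lipschitz domains, with constants that depend on the domain~\cite{BS,PZ,HP}. Bootland, Dolean, Nataf and Tournier~\cite{BDNT20} obtain a bound that holds for any geometry and coefficients. They use a Schwarz method whose coarse space contains all locally split gradients, together with GenEO eigenvectors~\cite{GenEO} whose number is not estimated. In~\cite{BDNT23} they report that auxiliary space iteration counts grow on elongated domains with holes, and point out that no theory covers this situation. We ask how large a coarse space the geometry really demands, once the auxiliary spaces are in place.

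For $\lambda\ge1$, let $n(\lambda)$ be the number of eigenvalues of $M_{HX}^{-1}A$ below $1/\lambda$. Given a coarse basis $Z$, put $E:=Z^TAZ$ and $P_0:=ZE^{-1}Z^TA$, and consider either
\begin{equation}\label{eq:twolevel}
M_{HX,2}^{-1}:=ZE^{-1}Z^T+M_{HX}^{-1}
\end{equation}
or the hybrid form $ZE^{-1}Z^T+(I-P_0)M_{HX}^{-1}(I-P_0^T)$. In both cases $n(\lambda)$ is the least coarse dimension that raises the whole spectrum to $1/\lambda$ or more. Indeed, the first $n(\lambda)$ eigenvectors achieve this, and any space of smaller dimension is $A$-orthogonal to a nonzero combination of them.

\subsection{Earthing sets}

\begin{definition}
Let $K\ge2$. A pair $(x,y)$ of points of $F$ at distance $r>0$ is \emph{$K$-linked} if there is a vector distribution $J$, supported in $F\cap\oB(x,Kr)$, such that
\[
\langle J,\nabla\phi\rangle=\phi(y)-\phi(x),\qquad
\langle J,v\rangle^2\le Kr\,\|\nabla v\|^2
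\]
for all $\phi\in C^\infty(\R^3)$ and $v\in C_c^\infty(\R^3)^3$.
\end{definition}

In physical terms, a unit current flows from $x$ to $y$ through the nearby conductor with inductance at most $Kr$. Testing with functions that are locally constant near $F\cap\oB(x,Kr)$ shows that $x$ and $y$ lie in the same connected component of this set.

\begin{definition}
A finite nonempty set $S\subset F$, with distance function $d_S$, is a \emph{$K$-earthing set} if
\begin{itemize}
\item[(E1)] every pair of points of $F$ with $0<|x-y|\le d_S(x)/K$ is $K$-linked;
\item[(E2)] for every $x\in F$, the component of $x$ in $F\cap\oB(x,Kd_S(x))$ meets $S$.
\end{itemize}
The \emph{earthing number} $\nu_K$ is the least cardinality of such a set, or $\infty$ if none exists.
\end{definition}

The number $\nu_K$ depends only on $\Omega$ and $K$, and it does not increase with $K$. Our main result is that it describes the lower part of the spectrum.

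\begin{theorem}\label{thm:main}
There are absolute constants $C,b$, and a constant $C_\sigma$ depending only on $\sigma$, such that the following holds for every Lipschitz polyhedron, with meshes as above and $0<\gamma\le h^{-2}$.
\begin{itemize}
\item[(i)] All eigenvalues of $M_{HX}^{-1}A$ are at most $C_\sigma$, and
\[
n(C_\sigma K^b)\le C\nu_K\qquad\text{for every }K\ge2 .
\]
\item[(ii)] Let $\lambda\ge1$, $K=C\lambda^b$, and let $m$ be a finite number with $m\le\nu_K/C-1$. There are $\gamma_0,h_0>0$, depending on $\Omega,\sigma,\lambda,m$, such that
\[
n(\lambda)\ge m\qquad\text{whenever }\gamma\le\gamma_0\text{ and }h\le h_0 .
\]
\end{itemize}
\end{theorem}

The minimal coarse dimension is thus the earthing number, up to an absolute factor, an additive constant and a polynomial change of threshold. Theorem~\ref{thm:explicit} supplies an explicit coarse space, and Section~\ref{sub:examples} shows that Betti numbers cannot replace $\nu_K$. The continuous results behind these statements, Theorems~\ref{thm:upper} and~\ref{thm:lower}, need no Lipschitz regularity.

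For the divergence equation, the role of the geometry is understood through John domains~\cite{ADM,JKK}. Counting eigenvalues by geometric obstructions goes back to Fefferman and Phong~\cite{Fe}. We also borrow two techniques. The averaging in Lemma~\ref{lem:improve} is modelled on the self-improvement theorem of Keith and Zhong~\cite{KZ}, with length scales in place of truncation levels. The estimate of Whitney extensions by maximal functions is a standard tool of trace theory~\cite{Sh}.

\subsection{Preliminaries}

We assume throughout that $F$ has positive capacity in every ball centred on $F$. This is automatic for Lipschitz domains, and in general it can be arranged by adding a polar set to $\Omega$, which changes neither $H^1_0$ nor $\Hc$. By \cite[Theorem~9.1.3]{AH}, a function of $H^1_0$ which is continuous in an open set then vanishes at every point of $F$ in that set. Conversely, a continuous function of $H^1(\R^3)$ which vanishes on $F$ belongs to $H^1_0$.

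We write $\lesssim$ for an inequality with an absolute constant, and $\lesssim_K$ if the constant is at most $CK^C$ with $C$ absolute. The $L^2$ norm on $B$ is $\|\cdot\|_B$, the mean of $f$ on $B$ is $f_B$, and $\langle f\rangle_{s,B}:=((|f|^s)_B)^{1/s}$. Let $\MM_sf(x)$ be the supremum of $\langle f\rangle_{s,B}$ over balls containing $x$. The maximal theorem~\cite[Chapter~I]{St} gives
\begin{equation}\label{eq:max}
\|\MM_sf\|\lesssim(2-s)^{-1}\|f\|,\qquad 1\le s<2 .
\end{equation}

A smooth field $w$ and a smooth function $q$ on $\R^3$ form an \emph{admissible pair} if $w=\nabla q$ near $F$. For $u\in C_c^\infty(\Omega)^3$, the Helmholtz decomposition in $\R^3$ gives an admissible pair in $H^1(\R^3)$, depending linearly on $u$, with
\begin{equation}\label{eq:helm}
u=w-\nabla q,\qquad \|\nabla w\|=\|\curl u\|,\qquad \|w\|^2+\|\nabla q\|^2=\|u\|^2 .
\end{equation}

Both halves of Theorem~\ref{thm:main} use a Hardy inequality with many poles.

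\begin{lemma}\label{lem:hardy}
For every finite nonempty $S\subset\R^3$ there is a family of at most $C\#S$ balls such that $\|f/d_S\|\lesssim\|\nabla f\|$ for all $f\in H^1(\R^3)$ with zero mean on each of them.
\end{lemma}

\begin{proof}
Order $S$ as $e_1,e_2,\dots$ so that each point is farthest from its predecessors~\cite{Go}. Let $r_k$ be the distance from $e_k$ to its predecessors, with $r_1=\infty$. The set $S_\tau:=\{e_k:r_k>\tau\}$ is $\tau$-separated, and every point of $S$ is within $\tau$ of it.

Consider the pairs $(e,\tau)$ with $\tau\in2^{\mathbb Z}$ and $e\in S_\tau$. Call a pair \emph{crowded} if some point of $S$ is at a distance in $[\tau/2,4\tau]$ from $e$. In that case $S_{\tau/4}$ has a point other than $e$ within $5\tau$ of $e$, and the later of these two points has $\tau/4<r_k\le5\tau$. Each $k$ arises in this way from boundedly many pairs. So there are at most $C\#S$ crowded pairs, and we take their balls $B(e,2\tau)$.

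Put $\beta(e,\tau):=\tau^{1/2}|f_{B(e,2\tau)}|$. It vanishes on crowded pairs and is bounded by $C\|f\|_{L^6}$. If $(e,\tau)$ is not crowded, then $e\in S_{2\tau}$, and $\tau/2\le d_S\le2\tau$ on the shell $\Sigma:=B(e,2\tau)\setminus B(e,\tau)$. These shells therefore have bounded overlap. By the Poincar\'e inequality,
\[
\beta(e,\tau)\le2^{-1/2}\beta(e,2\tau)+C\|\MM_1\nabla f\|_\Sigma .
\]
Iterating and using Young's inequality for sequences, we get $\sum\beta(e,\tau)^2\lesssim\|\nabla f\|^2$.

Finally, almost every $\xi$ with $\tau/2<d_S(\xi)\le\tau$ lies in some $B(e,2\tau)$ with $e\in S_\tau$, and satisfies $|f(\xi)-f_{B(e,2\tau)}|\lesssim\tau\MM_1\nabla f(\xi)$. Hence $\|f/d_S\|^2\lesssim\|\MM_1\nabla f\|^2+\sum\beta(e,\tau)^2$.
\end{proof}

\section{A regular decomposition}\label{sec:upper}

We fix $K\ge2$ in this section. The aim is to replace the potential $q$ of \eqref{eq:helm} by a function with the same values on $F$ and with controlled second derivatives.

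\subsection{The underlying local estimates}

For $x\in F$, call $(x,r)$ \emph{sound} if every pair $(\xi,\xi')$ of points of $F$ with $\xi\in B(x,4Kr)$ and $0<|\xi-\xi'|\le r$ is $K$-linked. For an admissible pair put
\[
\omega(x,r):=\sup\big\{|q(y)-q(x)-w_{B(x,r)}\cdot(y-x)| : y\in F,\ |y-x|\le r\big\}.
\]
A linking current bounds $\omega$ by a local $L^2$ norm of $\nabla w$. Such bounds cannot be summed over the scales, so we first lower the exponent.

\begin{lemma}\label{lem:improve}
There is $s=s(K)\in[7/4,2)$, with $(2-s)^{-1}\lesssim_K1$, such that
\[
\omega(x,r)\lesssim_K r^2\langle\nabla w\rangle_{s,B(x,4Kr)}
\]
for every admissible pair and every sound $(x,r)$.
\end{lemma}

\begin{proof}
Define $s$ by $3/s=3/2+1/k$, where the integer $k\ge5$ is chosen below. Fix an admissible pair, a sound $(x_0,r_0)$ and $\eta>0$, and put $g:=|\nabla w|+\eta$. Let $\Theta$ be the least constant such that
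\[
\omega(x,r)\le\Theta\,r^{2-3/s}\|g\|_{L^s(B(x,4Kr))}
\quad\text{if }x\in F,\ B(x,4Kr)\subset B(x_0,4Kr_0).
\]
It is finite, since $\omega(x,r)=O(r^2)$ by Taylor's formula. It suffices to prove $\Theta\lesssim_K1$ and let $\eta\to0$.

Take such an $(x,r)$, which is again sound, and $y\in F$ with $0<|y-x|\le r$. We translate and dilate, rescaling $w$ and $g$ like first and second derivatives of $q$, and subtract a pair $(\nabla\ell,\ell)$ with $\ell$ affine. We may thus assume $x=0$, $r=1$ and $w_{B(0,1)}=0$. Let $J$ link $0$ to $y$, and put $G:=\|g\|_{L^s(B(0,4K))}$.

\emph{Smoothing at one scale.} Let $\delta=2^{-j}$ with $4\le j\le k+3$, so that $\delta^{-1/k}\le4$. Take a smooth partition of unity $(\psi_\alpha)_{\alpha\in\delta\mathbb Z^3}$ made of translates of one rescaled bump, with $\supp\psi_\alpha\subset\alpha+(-\delta,\delta)^3$. Put $w_\alpha:=w_{B(\alpha,\delta)}$. Let $\mathcal A$ be the set of $\alpha$ for which $\supp\psi_\alpha$ meets $\supp J$, and choose $x_\alpha$ in this intersection. For $\alpha\in\mathcal A$ define
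\begin{align*}
\ell_\alpha(\xi)&:=q(x_\alpha)+w_\alpha\cdot(\xi-x_\alpha),\\
E_\alpha&:=\omega(x_\alpha,8\delta)+\delta^{2-3/s}\|g\|_{L^s(B(x_\alpha,8\delta))}.
\end{align*}
By the Poincar\'e inequality, $|\ell_\alpha-q|\lesssim E_\alpha$ on $F\cap\supp\psi_\alpha$. Likewise, if the supports of $\psi_\alpha$ and $\psi_\beta$ meet and $\alpha,\beta\in\mathcal A$, then
\[
|\ell_\alpha-\ell_\beta|+\delta|\nabla(\ell_\alpha-\ell_\beta)|\lesssim E_\alpha\qquad\text{on }\supp\psi_\alpha .
\]
The balls $B(x_\alpha,32K\delta)$ lie in $B(0,4K)$ and overlap at most $CK^3$ times. Since $2-3/s=1/2-1/k$, the definition of $\Theta$ gives
\begin{equation}\label{eq:ej}
\varepsilon_j:=\delta^{-1/2}\Big(\sum_{\mathcal A}E_\alpha^2\Big)^{1/2}
\le\delta^{-1/2}\Big(\sum_{\mathcal A}E_\alpha^s\Big)^{1/s}\lesssim K^2(\Theta+1)G .
\end{equation}
Set
\[
q_j:=\sum_{\alpha\in\mathcal A}\psi_\alpha\ell_\alpha,\qquad
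w_j:=\sum_{\alpha\in\delta\mathbb Z^3}\psi_\alpha w_\alpha,\qquad
v_j:=\sum_{\alpha,\beta\in\mathcal A}(\ell_\alpha-\ell_\beta)\psi_\beta\nabla\psi_\alpha .
\]
Near $\supp J$ we have $\sum_{\mathcal A}\psi_\alpha=1$, and so $\nabla q_j=w_j+v_j$. As $0$ and $y$ belong to $\supp J$, testing $J$ with $\nabla q_j$ yields
\begin{equation}\label{eq:onescale}
q(y)-q(0)=\langle J,w_j\rangle+\langle J,v_j\rangle+O(2^{-j/2}\varepsilon_j).
\end{equation}

The Poincar\'e inequality on neighbouring cells and the inclusion $\ell^s\subset\ell^2$ give $\|\nabla w_j\|_{B(0,2K)}\lesssim\delta^{-1/k}G\lesssim G$. The Sobolev--Poincar\'e inequality gives $\|w_j\|_{B(0,2K)}\lesssim\|w\|_{B(0,3K)}\lesssim_KG$. Cutting off $w_j$ between the radii $K$ and $2K$, we obtain $|\langle J,w_j\rangle|\lesssim_KG$, with a constant independent of $k$.

\emph{Averaging over the scales.} We have $\|v_j\|\lesssim2^{-j}\varepsilon_j$ and $\|\nabla^2v_j\|\lesssim2^j\varepsilon_j$. For $i\le j$ it follows that
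\[
|(\nabla v_i,\nabla v_j)|=|(\Delta v_i,v_j)|\lesssim2^{i-j}\varepsilon_i\varepsilon_j ,
\]
so that $\|\nabla\sum_jv_j\|^2\lesssim\sum_j\varepsilon_j^2$. We average \eqref{eq:onescale} over the $k$ values of $j$ and use \eqref{eq:ej}. Taking the supremum over $x$, $r$ and $y$ gives
\[
\Theta\le CK^C+CK^{5/2}k^{-1/2}(\Theta+1).
\]
For $k$ of order $K^5$ the last coefficient is at most $1/2$, and the lemma follows.
\end{proof}

For the rest of this section $s$ is the exponent of Lemma~\ref{lem:improve}.

\begin{lemma}\label{lem:anchor}
If $(x,r)$ is sound and $F$ meets the sphere $\partial B(x,r)$, then every admissible pair satisfies
\[
|q(x)-q_{B(x,r)}|\lesssim_K r\big\langle|w|+|\nabla q|+r|\nabla w|\big\rangle_{s,B(x,4Kr)} .
\]
\end{lemma}

\begin{proof}
We may assume $q_{B(x,r)}=0$. Take $y\in F\cap\partial B(x,r)$ and an affine $\ell$ with $\ell(x)=1$, $\ell(y)=0$ and $|\nabla\ell|=1/r$. Apply Lemma~\ref{lem:improve} to the admissible pair $(\ell w+q\nabla\ell,\ \ell q)$ at the point $y$.
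\end{proof}

If $S$ is a $K$-earthing set, then (E1) and (E2) show that
\begin{equation}\label{eq:far}
\text{the hypotheses of Lemma~\ref{lem:anchor} hold for }x\in F,\ 0<r\le d_S(x)/(5K).
\end{equation}

\begin{lemma}\label{lem:descent}
Let $S$ be a $K$-earthing set and $(w,q)$ an admissible pair with $q=0$ on $S$. Then, for $x\in F\setminus S$,
\[
|q(x)|\lesssim_K d_S(x)^{2-3/s}\big\||\nabla w|+|w|/d_S\big\|_{L^s(B(x,4Kd_S(x)))} .
\]
\end{lemma}

\begin{proof}
Put $\delta:=d_S(x)$ and $r:=\delta/(10K)$. By (E2), there is a chain of points of $F\cap\oB(x,K\delta)$ from $x$ to $S$ with steps at most $r$. In a shortest chain, non-consecutive points are more than $r$ apart, so it has at most $CK^6$ points. Stop at its first point $x'$ with $d_S(x')\le\delta/2$. By \eqref{eq:far}, Lemma~\ref{lem:improve} applies to each step up to $x'$, and therefore
\[
|q(x)-q(x')|\lesssim_K\delta^{2-3/s}\big\||\nabla w|+|w|/d_S\big\|_{L^s(B(x,2K\delta))}.
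\]
Now repeat from $x'$. The points so obtained stay in $\oB(x,2K\delta)$ and converge to a point of $S$. The bounds sum geometrically because $2-3/s\ge2/7$.
\end{proof}

\subsection{Regular decomposition with an explicit coarse space}\label{sub:whitney}

We use the Whitney decomposition of $\Omega$~\cite[Chapter~VI]{St}. It consists of dyadic cubes $Q$, of diameter $t_Q$, with $t_Q\le\dist(Q,F)\le4t_Q$. It comes with a smooth partition of unity $\varphi_Q$, supported in the cubes $Q^*:=\frac98Q$, with $|\nabla^m\varphi_Q|\lesssim t_Q^{-m}$ for $m\le3$. Two cubes are \emph{neighbours} if $Q^*$ meets $Q'^*$. Neighbours have comparable sizes, and each cube has boundedly many. Let $x_Q$ be a point of $F$ nearest to $Q$. The ball $B(x_Q,50t_Q)$ contains $Q'^*$ and $x_{Q'}$ for every neighbour $Q'$.

Call $Q$ \emph{regular} if $(x_Q,50t_Q)$ satisfies the hypotheses of Lemma~\ref{lem:anchor}, and \emph{defective} otherwise. By \eqref{eq:far}, for any $K$-earthing set $S$,
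\begin{equation}\label{eq:near}
d_S(x_Q)<250Kt_Q\qquad\text{if $Q$ is defective.}
\end{equation}
With $\Psi_{QQ'}:=\varphi_{Q'}\nabla\varphi_Q-\varphi_Q\nabla\varphi_{Q'}$ we define
\[
W_K:=\operatorname{span}\{\ell\,\Psi_{QQ'} : Q\text{ defective},\ Q'\text{ a neighbour of }Q,\ \ell\text{ affine}\}.
\]
Like the split near-kernel of~\cite{BDNT20}, this space consists of gradients multiplied by cut-off functions. It has only boundedly many generators per defective cube.

\begin{proposition}\label{prop:whitney}
Suppose that finitely many cubes are defective. For every $\gamma>0$, each $u\in\Hc$ can be written as $u=z+\nabla p+u_0$, with $z\in(H^1_0)^3$, $p\in H^1_0$, $u_0\in W_K$ and
\begin{equation}\label{eq:stable}
\|\nabla z\|^2+\gamma\|z\|^2+\gamma\|u_0\|^2+\gamma\|d_F\nabla u_0\|^2+\|d_F\nabla\curl u_0\|^2\lesssim_K a(u,u),
\end{equation}
where $d_F$ is the distance to $F$.
\end{proposition}

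\begin{proof}
The construction is linear, so by density we may take $u\in C_c^\infty(\Omega)^3$, with $(w,q)$ as in \eqref{eq:helm}. Call $Q$ \emph{anchored} if it is regular and $t_Q\le\gamma^{-1/2}$. Let $c_Q:=q(x_Q)$ for anchored cubes and $c_Q:=q_Q$ for the others. On $\Omega$ define
\[
\pi_Q(\xi):=c_Q+w_Q\cdot(\xi-x_Q),\qquad
\tilde q:=\sum\varphi_Q\pi_Q,\qquad \tilde w:=\sum\varphi_Qw_Q .
\]
Summing over unordered pairs of neighbours, we have
\begin{equation}\label{eq:pairs}
\nabla\tilde q=\tilde w+\sum_{\{Q,Q'\}}(\pi_Q-\pi_{Q'})\Psi_{QQ'}=:\tilde w+v-u_0 ,
\end{equation}
where $v$ collects the pairs of two regular cubes and $-u_0\in W_K$ the others. Then $u=z+\nabla p+u_0$ with
\[
z:=w-\tilde w-v,\qquad p:=\tilde q-q .
\]
All small cubes are anchored, and $w=\nabla q$ near $F$. Taylor's formula thus gives $|\nabla^mp|=O(d_F^{2-m})$ for $m\le2$, with constants depending on $u$. Moreover $z=-\nabla p$ near $\partial\Omega$. Hence $p\in H^1_0$ and $z\in(H^1_0)^3$.

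Put $g:=|\nabla w|+\gamma^{1/2}(|w|+|\nabla q|)$ and $\mu_Q:=\inf_Q\MM_sg$. By \eqref{eq:max} and \eqref{eq:helm},
\begin{equation}\label{eq:mu}
\sum|Q|\mu_Q^2\lesssim_K\|g\|^2\lesssim a(u,u).
\end{equation}
For neighbours $Q,Q'$ write $t=t_Q$, $\mu=\mu_Q$ and
\[
\Delta_{QQ'}:=\sup_{Q^*}\big(|\pi_Q-\pi_{Q'}|+t|\nabla(\pi_Q-\pi_{Q'})|\big).
\]
We have $|w_Q|+|w_{Q'}|\lesssim\gamma^{-1/2}\mu$, and the Poincar\'e inequality gives
\[
|w_Q-w_{Q'}|\lesssim t\mu,\qquad |q_Q-q_{Q'}|\lesssim\gamma^{-1/2}t\mu .
\]
By Lemma~\ref{lem:anchor}, anchoring either cube changes its constant by $\lesssim_K\gamma^{-1/2}t\mu$. Therefore, for all neighbours,
\begin{equation}\label{eq:D0}
\Delta_{QQ'}\lesssim_K\gamma^{-1/2}t\mu .
\end{equation}
If both cubes are regular, then also
\begin{equation}\label{eq:D1}
\Delta_{QQ'}\lesssim_K t^2\mu .
\end{equation}
When both are anchored this follows from Lemma~\ref{lem:improve}. Otherwise $t\gtrsim\gamma^{-1/2}$, and it follows from \eqref{eq:D0}.

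The terms of the sum in \eqref{eq:pairs} have supports of bounded overlap, and their derivatives of order $m\le2$ are $\lesssim t^{-1-m}\Delta_{QQ'}$. In view of \eqref{eq:mu}, estimate \eqref{eq:D0} bounds $\gamma^{1/2}(\|v\|+\|u_0\|+\|d_F\nabla u_0\|)$, and \eqref{eq:D1} bounds $\|\nabla v\|+\|d_F\nabla^2v\|$. The estimates on $w_Q$ bound $\gamma^{1/2}\|\tilde w\|+\|\nabla\tilde w\|+\|d_F\nabla^2\tilde w\|$. Since $\curl u_0=\curl(\tilde w+v)$, this proves \eqref{eq:stable}.
\end{proof}

\subsection{Regular decomposition with finitely many constraints}

One earthing point may be surrounded by defective cubes of arbitrarily many sizes. We now show that a bounded number of constraints per point deals with all of them.

\begin{theorem}\label{thm:upper}
Let $S$ be a $K$-earthing set. There is a closed subspace $Y\subset\Hc$ of codimension at most $C\#S$, independent of $\gamma$, with the following property. For every $\gamma>0$, each $u\in Y$ has a decomposition $u=z+\nabla p$ with $z\in(H^1_0)^3$, $p\in H^1_0$ and
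\[
\|\nabla z\|^2+\gamma\|z\|^2+\gamma\|\nabla p\|^2\lesssim_K a(u,u).
\]
\end{theorem}

\begin{proof}
Consider the fields $u\in C_c^\infty(\Omega)^3$ for which $q=0$ on $S$, and for which $q$ and the components of $w$ satisfy the constraints of Lemma~\ref{lem:hardy}. These are at most $C\#S$ linear conditions, so the closure $Y$ of this space has codimension at most $C\#S$. By linearity it suffices to treat such smooth $u$.

We repeat the previous construction with two changes. First, every cube with $t_Q\le\gamma^{-1/2}$ is anchored, so that all small cubes are again anchored. Secondly, all pairs are put into $v$, so that $u_0=0$. We also add $|w|/d_S+\gamma^{1/2}|q|/d_S$ to $g$. By Lemma~\ref{lem:hardy}, \eqref{eq:mu} still holds. It remains to prove \eqref{eq:D0} and \eqref{eq:D1} for a pair with a defective member.

For such a pair, \eqref{eq:near} gives $d_S\lesssim Kt$ on both cubes and at both base points. Hence $|w_Q|\lesssim Kt\mu$. If $Q$ is anchored, Lemma~\ref{lem:descent} gives $|c_Q|\lesssim_Kt^2\mu$. If it is not, then
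\[
|c_Q|\lesssim K\gamma^{-1/2}t\mu\le Kt^2\mu .
\]
The same bounds hold for $Q'$, and \eqref{eq:D1} follows. If one of the two cubes is anchored, then $t\lesssim\gamma^{-1/2}$ and \eqref{eq:D1} implies \eqref{eq:D0}. If neither is, the earlier proof of \eqref{eq:D0} applies unchanged.
\end{proof}

\section{A lower bound}\label{sec:lower}

We fix $\lambda\ge1$ in this section. Call a finite-dimensional space $U\subset\Hc$ \emph{singular} if
\[
\|\nabla z\|^2>\lambda\|\curl u\|^2
\]
for every nonzero $u\in U$ and every decomposition $u=z+\nabla p$ with $z\in(H^1_0)^3$, $p\in H^1_0$. Let $N(\lambda)$ be the supremum of the dimensions of singular spaces. We construct an earthing set with $O(1+N(\lambda))$ points.

\subsection{The underlying local problem}

\begin{lemma}\label{lem:local}
There is $K_0$, with $2\le K_0\lesssim\lambda^8$, such that the following holds. Let $x\ne y$ be points of $F$ and $B:=B(x,K_0|x-y|)$. Suppose that the component of $x$ in $F$ is not contained in $B$. Suppose also that for every $u\in\Hc$ with compact support in $B$ there are $z\in(H^1_0)^3$ and $p\in H^1_0$ with
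\begin{equation}\label{eq:localRD}
u=z+\nabla p\ \text{ in }B,\qquad \|\nabla z\|_B^2\le\lambda\|\curl u\|^2 .
\end{equation}
Then $(x,y)$ is $K_0$-linked.
\end{lemma}

\begin{proof}
The hypotheses pass to smaller concentric balls and are invariant under dilation. It is therefore enough to assume them for $x=0$ and $B=B(0,1)$, and to join $0$ to any $y\in F$ with $|y|\le c\lambda^{-8}$ by a current in $F\cap\oB$ of inductance at most $C$. Here $c$ and $C$ are absolute.

\emph{Step 1: control of mean values.} Choose $x_i\in F$ with $|x_i|=i/6$ for $0\le i\le4$. Five points are affinely dependent, so there are $c_i$ with $\sum c_i=0$, $\sum c_ix_i=0$ and $\max|c_i|=|c_l|=1$ for some $l$. Let $\theta$ be a standard bump in $B(x_l,1/6)$ with $\theta(x_l)=1$.

Given $\zeta\in H^1_0$, apply \eqref{eq:localRD} to $u=\theta\nabla\zeta$, and put $G:=\theta(\zeta_B-\zeta)+p$. Then $\nabla G=(\zeta_B-\zeta)\nabla\theta-z$ in $B$, so $\|\nabla^2G\|_B\lesssim\lambda^{1/2}\|\nabla\zeta\|_B$. The function $G-\zeta_B\theta=p-\theta\zeta$ is in $H^1_0$ and continuous in $B$, so it vanishes at the $x_i$. Hence
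\[
|\zeta_B|=\Big|\sum c_iG(x_i)\Big|\lesssim\|\nabla^2G\|_B\lesssim\lambda^{1/2}\|\nabla\zeta\|_B .
\]
Applied to the components of $z$, this strengthens \eqref{eq:localRD} to
\begin{equation}\label{eq:localRD2}
\|z\|_{H^1(B)}\lesssim\lambda\|\curl u\| .
\end{equation}

\emph{Step 2: a bound for $e^{iq}$.} Let $w,q$ be real and smooth, with $w=\nabla q$ near $F\cap\oB$ and $\|w\|_{H^1(B)}\le1$. Nothing is known about the size of $q$, so we work with $f:=e^{iq}$. For $1/2\le\rho<1$ put
\[
m(\rho):=\inf\{\|G\|_{H^2(B)} : G=f\text{ on }F\cap B(0,\rho)\}.
\]
Since $|f(0)|=1$, we have $1\lesssim m(\rho)\le\|f\|_{H^2(B)}$.

Let $G$ be a competitor for $m(\rho+\tau)$. Fix a smooth bounded function $\Phi$ with $\Phi(t)=t$ on $[-1,1]$ and $0\le\Phi'\le1$. Put $\Gamma:=\Phi(\operatorname{Re}G)+i\Phi(\operatorname{Im}G)$, so that $\Gamma=f$ on $F\cap B(0,\rho+\tau)$. If $G_1$ is the real or the imaginary part of $G$, then
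\[
\int_B|\nabla\Phi(G_1)|^2\le\int_{\partial B}\Phi(G_1)\partial_nG_1-\int_B\Phi(G_1)\Delta G_1\lesssim\|G\|_{H^2(B)} .
\]
Also $\|\nabla\Gamma\|_{L^6(B)}\lesssim\|G\|_{H^2(B)}$. H\"older's inequality gives $\|\nabla\Gamma\|_{L^3(B)}\lesssim\|G\|_{H^2(B)}^{3/4}$.

Take a standard cut-off $\chi\in C_c^\infty(B(0,\rho+\tau))$ equal to $1$ on $B(0,\rho)$, and set
\[
W:=\Gamma(i\chi w+\nabla\chi),\qquad u:=W-\nabla(\chi\Gamma).
\]
Both $W-\nabla(\chi f)$ and $\chi(\Gamma-f)$ are continuous, lie in $H^1$ and vanish on $F$. Hence $u\in\Hc$. Since $\|w\|_{L^6(B)}\lesssim1$, we have $\|W\|_{H^1}\lesssim\tau^{-2}\|G\|_{H^2(B)}^{3/4}$.

Decompose the real and imaginary parts of $u$ by \eqref{eq:localRD}. The function $G':=\chi\Gamma+p$ has gradient $W-z$ in $B$, so $G'\in H^2(B)$. In particular $p$ is continuous in $B$, and so $G'=f$ on $F\cap B(0,\rho)$. As $|G'(0)|=1$, estimate \eqref{eq:localRD2} yields
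\[
m(\rho)\lesssim\lambda\tau^{-2}m(\rho+\tau)^{3/4}.
\]
Iterating along the radii $1-2^{-j}$, on which $m$ is bounded, we obtain $m(1/2)\lesssim\lambda^4$.

\emph{Step 3: the current.} Since $H^2(B)$ embeds in $C^{1/2}(\oB)$, Step~2 gives $|e^{i(q(y)-q(0))}-1|\le1$ for $y\in F$ with $|y|\le c\lambda^{-8}$. The same holds for $(tw,tq)$ with any $0\le t\le1$, so $|q(y)-q(0)|\le\pi/3$. By homogeneity,
\[
|q(y)-q(0)|\lesssim\|w\|_{H^1(B)}\qquad\text{whenever }w=\nabla q\text{ near }F\cap\oB .
\]
Thus $w\mapsto q(y)-q(0)$ is well defined on the fields of $C_c^\infty(\R^3)^3$ that admit such a $q$. By Sobolev's inequality it is bounded by $C\|\nabla w\|$. Let $J$ be a Hahn--Banach extension with the same bound. Taking $q=0$ shows that $J$ is supported in $F\cap\oB$, and taking $w=\nabla q$ shows that it joins $0$ to $y$.
\end{proof}

\subsection{Construction of an earthing set}

\begin{theorem}\label{thm:lower}
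There are absolute constants $C,b$ such that $\nu_K\le C(1+N(\lambda))$ for $K=C\lambda^b$.
\end{theorem}

\begin{proof}
We may assume that $N:=N(\lambda)$ is finite.

\medskip
$\bullet$ Bounded components of $F$:\\
Finitely many bounded components can be separated from each other by disjoint compact, relatively open subsets of $F$. So there are $q_i\in C_c^\infty(\R^3)$, locally constant near $F$, with $q_i=\delta_{ij}$ on the $j$th component. A nonzero combination of the $\nabla q_i$ lies in $\Hc$ and is curl-free, but does not lie in $\nabla H^1_0$. These fields span a singular space, and $F$ has at most $N$ bounded components.

\medskip
$\bullet$ Condition (E1):\\
To each pair $(x,y)$ that is not $K_0$-linked, attach the ball $B(x,K_0|x-y|)$. We claim that a disjoint family of these balls has at most $2N$ members. At most $N$ of them contain a whole component of $F$. By Lemma~\ref{lem:local}, each of the others supports a field for which \eqref{eq:localRD} is impossible. Since the balls are disjoint, these fields span a singular space, which proves the claim.

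Consider first only the pairs with $|x-y|\ge\delta>0$. Select balls one at a time, each disjoint from the earlier ones and of radius at most twice the infimum of the radii still available. The selection ends within $2N$ steps. Every pair considered then has a selected centre within $3K_0|x-y|$ of $x$. Let $\delta\to0$ along a subsequence for which each centre converges or escapes to infinity. Keep the limits and add one arbitrary point of $F$.

This gives $S_0\subset F$ with $1\le\#S_0\le2N+1$. With $\rho:=d_{S_0}$ and $K_1:=4K_0$,
\begin{equation}\label{eq:E1}
\text{every pair in $F$ with $0<|x-y|\le\rho(x)/K_1$ is $K_0$-linked.}
\end{equation}

\medskip
$\bullet$ Stranded pieces of the conductor:\\
Put $\epsilon:=1/(4K_1)$, $\eta:=c/\lambda$, $R_0:=C(\eta^2\epsilon^7)^{-2}$ and $D:=4^5R_0$, where $c$ is small and $C$ is large. For $x\in F\setminus S_0$ let $P_x$ be the component of $x$ in $F\cap\oB(x,D\rho(x))$. Call $x$ \emph{stranded} if $\rho>\rho(x)/2$ on $P_x$. Let $S_1$ be a finite set of stranded points whose pieces $P_x$ are disjoint. We show that
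\begin{equation}\label{eq:S1}
\#S_1\le N+C\#S_0 .
\end{equation}

For $x\in S_1$ put $O_x:=\{\zeta:\dist(\zeta,P_x)<\epsilon\rho(\zeta)\}$. On this set $\rho\ge\rho(x)/3$. We first observe that
\begin{equation}\label{eq:sep}
|\zeta-x|\le\tfrac14D\rho(x),\ \ \dist(\zeta,P_x)\le\epsilon\rho(\zeta)
\quad\Longrightarrow\quad F\cap\oB(\zeta,\epsilon\rho(\zeta))\subset P_x .
\end{equation}
Indeed, let $\xi\in P_x$ be nearest to $\zeta$, so that $|\xi-x|\le D\rho(x)/2$. Any point of $F\cap\oB(\zeta,\epsilon\rho(\zeta))$ is within $2\epsilon\rho(\zeta)\le\rho(\xi)/K_1$ of $\xi$. By \eqref{eq:E1} it is connected to $\xi$ in $F\cap\oB(\xi,\rho(\xi)/4)$, and this ball lies in $\oB(x,D\rho(x))$.

Next, put $V_x(R):=\int_{O_x\cap B(x,R)}\rho^{-4}$. One of the four radii $R=4^jR_0\rho(x)$, $1\le j\le4$, satisfies
\begin{equation}\label{eq:radius}
\epsilon^{-2}\big(V_x(R)/R\big)^{1/2}\le\eta\,V_x(R/4).
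\end{equation}
To see this, scale so that $\rho(x)=1$. Then $\epsilon^3\lesssim V_x(R)\lesssim R^3$ for $R\ge1$. The numbers $X_j:=\eta^2\epsilon^4R_0V_x(4^jR_0)$ therefore satisfy $X_0\ge R_0^{1/2}$ and $X_4\lesssim R_0^4$. If \eqref{eq:radius} failed for all four radii, we would have $X_j\ge X_{j-1}^2$ and so $X_4\ge R_0^8$, which is impossible.

Let $R_x$ be such a radius. Take a standard cut-off $\chi_x\in C_c^\infty(B(x,R_x))$ equal to $1$ on $B(x,R_x/2)$, and define
\[
\theta_x:=\min\Big(1,\Big(2-\frac{2\dist(\cdot,P_x)}{\epsilon\rho}\Big)_+\Big),\qquad
u_x:=\chi_x\nabla\theta_x,\qquad w_x:=\theta_x\nabla\chi_x ,
\]
with $\theta_x=0$ on $S_0$. By \eqref{eq:sep}, $\theta_x$ is locally constant near $F\cap\oB(x,R_x)$, so $u_x$ is a field of $H(\curl)$ with compact support in $\Omega$. Again by \eqref{eq:sep}, the sets $O_x\cap B(x,R_x)$ are disjoint. The field $w_x$ vanishes outside its set, and $|\nabla w_x|\lesssim(\epsilon\rho R_x)^{-1}$ inside. Since $u_x=\nabla(\chi_x\theta_x)-w_x$, the Cauchy--Schwarz inequality and \eqref{eq:radius} give
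\begin{equation}\label{eq:cheap}
\|\curl u_x\|^2\lesssim\|\nabla w_x\|^2\lesssim\eta\,V_x(R_x/4).
\end{equation}

For coefficients $(c_x)$ put $u:=\sum c_xu_x$ and $w:=\sum c_xw_x$. A field with compact support in $\Omega$ has a regular decomposition, obtained by cutting off its Helmholtz decomposition. Let $u=z+\nabla p$ be the one that minimises $\|\nabla z\|$. It depends linearly on $(c_x)$. The quadratic form $\|\nabla z\|^2-\lambda\|\curl u\|^2$ has positive index at most $N$. If \eqref{eq:S1} failed, we could therefore choose $(c_x)\ne0$ such that $\|\nabla z\|^2\le\lambda\|\curl u\|^2$ and such that the components of $z+w$ satisfy the constraints of Lemma~\ref{lem:hardy} for $S_0$.

The function $G:=\sum c_x\chi_x\theta_x-p$ has gradient $z+w$, so $G\in H^2(\R^3)$. Thus $p$ is continuous and vanishes on $F$. Consequently $G=0$ on $S_0$, and $G=c_x$ on $P_x\cap B(x,R_x/2)$. For $\zeta\in O_x\cap B(x,R_x/4)$, the ball $B(\zeta,2\rho(\zeta))$ meets both of these sets. The embedding of $W^{2,7/4}$ into the continuous functions on that ball gives
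\[
|c_x|\lesssim\rho(\zeta)^2\,\MM_{7/4}\big(|\nabla^2G|+|\nabla G|/\rho\big)(\zeta).
\]
We divide by $\rho(\zeta)^2$, square and integrate. By \eqref{eq:max}, Lemma~\ref{lem:hardy} and \eqref{eq:cheap},
\[
\sum c_x^2V_x(R_x/4)\lesssim\|\nabla(z+w)\|^2\lesssim\lambda\eta\sum c_x^2V_x(R_x/4).
\]
This is a contradiction when $c$ is small enough, and \eqref{eq:S1} follows.

\medskip
$\bullet$ Condition (E2):\\
By \eqref{eq:S1} we can take $S_1$ maximal. Put $S:=S_0\cup S_1$, so that $\#S\lesssim1+N$.

If $y$ is stranded, then $P_y$ meets $P_x$ for some $x\in S_1$. Evaluating $\rho$ at a common point gives $\rho(x)\le2(D+1)\rho(y)$. Hence $y$ is connected to $x$ in $F\cap\oB(y,7D^2\rho(y))$. If $y\in F\setminus S_0$ is not stranded, move within $P_y$ to a point where $\rho$ is at most half as large, and repeat. The points either reach a stranded point, or reach $S_0$, or converge to $S_0$. In every case $y$ is connected to $S$ in $F\cap\oB(y,8D^2\rho(y))$.

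Let $K:=8D^2K_1$, which is bounded by $C\lambda^b$. We have just proved (E2) at the points where $d_S(y)\ge\rho(y)/K_1$. At the other points of $F\setminus S$, \eqref{eq:E1} links $y$ to its nearest point of $S$. Finally, (E1) follows from \eqref{eq:E1}, since $d_S\le\rho$.
\end{proof}

\section{An auxiliary space method}

We return to the discrete problem, with $\gamma h^2\le1$. Implied constants may now depend on $\sigma$, and $\mathsf h$ denotes the local mesh size.

\subsection{Hiptmair--Xu with the explicit coarse space}\label{sub:fsl}

Let $V_0\subset V_h$ be a coarse space and $H_D:=V_h\times X_h^3\times X_h\times V_0$. For $\mathcal U=(v_h,z_h,p_h,v_0)\in H_D$ define
\begin{align*}
\RL(\mathcal U)&:=v_h+\Pi z_h+\nabla p_h+v_0,\\
\|\mathcal U\|_D^2&:=(\diag(A)v_h,v_h)+\|\nabla z_h\|^2+\gamma\|z_h\|^2+\gamma\|\nabla p_h\|^2+a(v_0,v_0).
\end{align*}
We use the fictitious space lemma~\cite{GO} in the following form. If $\RL$ is onto, the preconditioner \eqref{eq:twolevel} satisfies
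\begin{equation}\label{eq:fsl}
(M_{HX,2}u_h,u_h)=\min\{\|\mathcal U\|_D^2:\RL(\mathcal U)=u_h\}.
\end{equation}
The case $V_0=\{0\}$ gives $M_{HX}$.

We need three standard local estimates, whose constants depend only on $\sigma$. First, $(\diag(A)v_h,v_h)$ is comparable to $\|v_h/\mathsf h\|^2$. Secondly, each $z\in(H^1_0)^3$ has a quasi-interpolant $z_h\in X_h^3$ with $\|\nabla z_h\|+\|(z-z_h)/\mathsf h\|\lesssim\|\nabla z\|$, see~\cite{SZ}. Thirdly, on a tetrahedron $T$ the edge moments are continuous on the fields $v\in H^1(T)^3$ with $\curl v\in H^1(T)^3$, by \cite[Lemma~4.7]{ABDG}. Scaling then gives
\begin{equation}\label{eq:interp}
\|v-\Pi v\|_T\lesssim h_T\|\nabla v\|_T+h_T^2\|\nabla\curl v\|_T .
\end{equation}

\medskip
$\bullet$ $\RL$ is onto:\\
The first component ranges over all of $V_h$.

\medskip
$\bullet$ Continuity of $\RL$:\\
Each element has six edges, so $a(v_h,v_h)\le6(\diag(A)v_h,v_h)$. Moreover $\curl\Pi z_h=\curl z_h$ and $\|\Pi z_h\|\lesssim\|z_h\|$. Hence $a(\RL(\mathcal U),\RL(\mathcal U))\lesssim\|\mathcal U\|_D^2$.

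\medskip
$\bullet$ Stable decomposition with $\RL$:\\
Suppose that $u_h\in V_h$ is written as $z+\nabla p+u_0$ with the bound \eqref{eq:stable}. Suppose also that $\Pi u_0\in V_0$, and that $\mathsf h\lesssim d_F$ on $\supp u_0$. On each element, $p$ is in $H^2$ and $\nabla\curl z=-\nabla\curl u_0$. So $p$ has a nodal interpolant $p_h\in X_h$, with $\Pi\nabla p=\nabla p_h$, and $\Pi z$ is well defined. Let $z_h$ be the quasi-interpolant of $z$. Then
\[
u_h=\RL(\mathcal U),\qquad \mathcal U:=(\Pi(z-z_h),\,z_h,\,p_h,\,\Pi u_0).
\]
From \eqref{eq:interp} and $\gamma h^2\le1$ we obtain
\begin{align*}
\|\Pi(z-z_h)/\mathsf h\|+\|\nabla z_h\|+\gamma^{1/2}\|z_h\|
&\lesssim\|\nabla z\|+\gamma^{1/2}\|z\|+\|d_F\nabla\curl u_0\|,\\
\gamma^{1/2}\|\Pi u_0\|
&\lesssim\gamma^{1/2}\big(\|u_0\|+\|d_F\nabla u_0\|\big)+\|d_F\nabla\curl u_0\| .
\end{align*}
The remaining quantities $\|\curl\Pi u_0\|$ and $\gamma^{1/2}\|\nabla p_h\|$ are bounded by subtracting the other components from $u_h$. Therefore
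\begin{equation}\label{eq:discstable}
\|\mathcal U\|_D^2\le C_\sigma K^b\,a(u_h,u_h).
\end{equation}

We apply this to the decomposition of Proposition~\ref{prop:whitney}. By \eqref{eq:near}, there are at most $CK^3\nu_K$ defective cubes of each size. Altogether, we have proved the following result.

\begin{theorem}\label{thm:explicit}
Let $\Omega$ be a Lipschitz polyhedron and $K\ge2$. Suppose that finitely many Whitney cubes are defective, and that $h_T\le t_Q$ whenever an element $T$ meets $Q^*$ with $Q$ defective. Then the coarse space $V_0:=\Pi W_K$, which does not depend on $\gamma$, gives
\[
\kappa(M_{HX,2}^{-1}A)\le C_\sigma K^b\qquad\text{for all }0<\gamma\le h^{-2}.
\]
Its dimension is at most $CK^3\nu_K$ times the number of different sizes of defective cubes.
\end{theorem}

\subsection{The number of small eigenvalues}

We now prove Theorem~\ref{thm:main}, taking $V_0=\{0\}$.

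\medskip
$\bullet$ Upper bound:\\
The continuity of $\RL$ bounds the largest eigenvalue. Suppose $\nu_K<\infty$, and let $Y$ be given by Theorem~\ref{thm:upper} for a smallest earthing set. For $u_h\in V_h\cap Y$ we have \eqref{eq:stable} with $u_0=0$, so \eqref{eq:discstable} holds with no resolution condition on the mesh. The space $V_h\cap Y$ has codimension at most $C\nu_K$ in $V_h$. Part (i) follows from \eqref{eq:fsl} and the min--max principle.

\medskip
$\bullet$ Lower bound:\\
By Theorem~\ref{thm:lower} there is a singular space $U$ of dimension at least $m$. Let $U_h$ be its $H(\curl)$-orthogonal projection on $V_h$. These projections tend to the identity as $h\to0$, so $\dim U_h=\dim U$ for small $h$. We claim that, for small $\gamma$ and $h$,
\[
(M_{HX}u_h,u_h)>\lambda\,a(u_h,u_h)\qquad\text{for all }u_h\in U_h\setminus\{0\}.
\]
Otherwise there is a sequence with $\gamma,h\to0$, and there are normalised $u_h\in U_h$ violating the inequality and converging in $H(\curl)$ to a nonzero $u\in U$. Take the minimising decompositions $u_h=v_h+\Pi z_h+\nabla p_h$ in \eqref{eq:fsl}. Then $z_h$ is bounded in $(H^1_0)^3$, while $v_h$ and $z_h-\Pi z_h$ are $O(h)$ in $L^2$. So $p_h$ is bounded in $H^1_0$. Passing to weak limits gives $u=z+\nabla p$ with $\|\nabla z\|^2\le\lambda\|\curl u\|^2$, which is impossible since $U$ is singular. The claim and the min--max principle prove part (ii).\qed

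\subsection{Three examples}\label{sub:examples}

The following test for linking is convenient. Let $\xi(t)$, $0\le t\le l$, be a curve from $x$ to $y$ parametrised by arc length, and put $\varrho(t):=\min(t,l-t)/C_1$. Suppose that $l\le C_1|x-y|$ and that $B(\xi(t),\varrho(t))\subset F$ for all $t$. Average the unit currents along the curves $\xi(t)+\varrho(t)e$ over $e$ in the unit ball. The resulting current satisfies
\[
|\langle J,v\rangle|\le C\int_0^l\varrho(t)^{-1/2}\,dt\ \|v\|_{L^6}\le C'|x-y|^{1/2}\|\nabla v\| .
\]
So the pair is $K$-linked, with $K$ depending only on $C_1$. Below, $L$ is a large integer and $K$ exceeds a suitable absolute constant.

\medskip
$\bullet$ A beam with one lengthwise hole:\\
Let $\Omega=((0,3)^2\setminus[1,2]^2)\times(0,L)$. Pairs of $F$ at distance at most $1/2$ pass the test, so $\mathbb Z^3\cap\partial\Omega$ is an earthing set and $\nu_K\le CL$. For $K<t<L-K$, the points $x=(1,1,t)$ and $(0,1,t)$ lie in different components of $F\cap\oB(x,K)$. Then (E1) forces $d_S(x)<K$, and so $\nu_K\ge L/(2K)-1$. For each fixed large $\lambda$, and for small $\gamma$ and $h$, the minimal coarse dimension is therefore of exact order $L$. The first Betti number is $1$.

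\medskip
$\bullet$ A flat box:\\
For $\Omega=(0,L)^2\times(0,1)$, the same argument gives the exact order $L^2$, although the domain is convex.

\medskip
$\bullet$ A beam with $L$ transverse holes:\\
Let $\Omega$ be $(0,2L+1)\times(0,3)\times(0,1)$ with the cubes $[2i-1,2i]\times[1,2]\times[0,1]$, $1\le i\le L$, removed. Every pair of $F$ passes the test with an absolute constant: for distant points, move away from the beam by a distance comparable to $|x-y|$ and then return. Hence $\nu_K=1$. A bounded number of coarse vectors suffices, although the first Betti number is $L$.

\subsubsection*{Scope}
The results concern constant coefficients, perfectly conducting walls, and auxiliary vector fields with all components zero on the boundary. Other boundary conditions and heterogeneous coefficients, which the method of~\cite{BDNT20} allows, are not covered, and we do not count the GenEO vectors of that method. The exponent $b$ has not been optimised. We give no algorithm for finding a smallest earthing set, but in Theorem~\ref{thm:explicit} the condition number bound remains valid if $W_K$ is built from any finite set of cubes containing the defective ones.

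\end{document}
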